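# Single-particle Green's functions of the Calogero-Sutherland model at every coupling λ > 0 and for every exchange statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The advanced single-particle Green's function of the Calogero-Sutherland model is known at rational coupling $\lambda$, for particles with statistical angle $\pm\pi\lambda$. We remove both restrictions. For every real $\lambda>0$, every statistical angle and every finite particle number, the matrix element of the creation operator between the ground state and any eigenstate is a product of gamma functions times one contour integral. From this we prove that the advanced and retarded ground-state Green's functions have a thermodynamic limit, locally uniformly for $\operatorname{Im}t<0$ and as distributions for real $t$. The limits are integrals of explicit functions against z-measures, which are specified by their moments. As applications, we decide when the particle breaks up into finitely many excitations, and we obtain the exponent and amplitude of the momentum-averaged spectral weight at its lower threshold.

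## I. Introduction

The eigenstates of the Calogero-Sutherland model (CSM) [1] are known for every coupling $\lambda>0$. Its single-particle Green's functions have been found at rational $\lambda=p/q$, where the field operator produces a fixed number of elementary excitations. The retarded part was computed at $\lambda=2$ by Haldane and Zirnbauer [2], and at all rational couplings by Ha [3].

The advanced part is harder, because its form factor is not a product. Zirnbauer and Haldane [4] (ZH) obtained it at $\lambda=1/2,1,2$ by supersymmetry and conjectured the form factor for integer $\lambda$. Serban, Lesage and Pasquier [5] (SLP) confirmed the conjecture and extended the calculation to $\lambda=p/q$. They proposed that their multiple integral collapses to one contour integral, and Bergère [6] proved this.

To our knowledge that is the strongest result available. It has three restrictions. The coupling must be rational. The statistical angle must be $\pm\pi\lambda$, which excludes ordinary bosons and fermions at non-integer $\lambda$. Finally, the contour integral appears only after a continuum limit, which is taken term by term. Recent probabilistic work [7] reaches all couplings, but concerns equal-time quantities.

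The present paper removes all three restrictions. The new step is an exact evaluation of the form factor at finite particle number. We start, as SLP do, from the branching rule for Jack polynomials. We then sum over all columns of the Young diagram at once, which gives a determinant that can be evaluated. The resulting identity resembles the dimension-changing hypergeometric transformations of Kajihara and Rosengren [8], though we do not use them.

For the limit we use the z-measures of Kerov, Borodin and Olshanski [9,10] and the convergence theorem of Kerov, Okounkov and Olshanski [11]. The product part of our weights is Olshanski's zw-weight [12]. The idea of dividing the excitations between the two Fermi points is taken from form-factor treatments of Luttinger liquids [13,14].

Sections II and III define the model and the field operators, and Sect. IV states the results. The form factor is calculated in Sect. V, and the limit is taken in Sect. VI. Section VII treats the applications. Two appendices contain the estimates.

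## II. The Calogero-Sutherland model

We put $\hbar=m=1$. On a ring of length $L$,

$$
H=-\frac12\sum_i\partial_i^2+\sum_{i<j}\frac{\lambda(\lambda-1)(\pi/L)^2}{\sin^2(\pi(x_i-x_j)/L)} .
$$

Let $\mathcal H_{n,\sigma}$ consist of the functions on $x_1<\dots<x_n<x_1+L$ that satisfy

$$\Psi(x_2,\dots,x_n,x_1+L)=e^{2\pi i\sigma}\Psi(x_1,\dots,x_n),$$

with the $L^2$ norm on $0<x_1<\dots<x_n<L$. Write $\theta_j=2\pi x_j/L$ and $\xi_j=e^{i\theta_j}$. An orthogonal eigenbasis is

$$
\Psi_{\kappa,\sigma}=e^{i\sigma\sum\theta_j}P_\kappa(\xi)\prod_{i<j}|\xi_i-\xi_j|^\lambda .
$$

Here $\kappa=(\kappa_1\ge\dots\ge\kappa_n)\in\mathbb Z^n$, and $P_\kappa$ is the monic Jack polynomial with Macdonald parameter $1/\lambda$. The momentum is $(2\pi/L)\sum y_i$ and the energy is $(2\pi^2/L^2)\sum y_i^2$, where

$$y_i=\kappa_i+\sigma+\lambda(n+1-2i)/2 .$$

We split $\kappa$ into two partitions,

$$\kappa=[\nu^+,\nu^-]=(\nu_1^+,\nu_2^+,\dots,-\nu_2^-,-\nu_1^-).$$

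The pairs $(\kappa,\sigma)$ and $(\kappa-1,\sigma+1)$ describe the same state. Each state therefore has a unique *centered* label, with $\kappa_{\lceil n/2\rceil}=0$. We call the corresponding real number $\sigma$ its *sector*. For a centered label, all columns of $\nu^\pm$ have length at most $n/2$.

For a box $\square=(i,j)$ of a partition $\nu$ with transpose $\nu'$, set

$$
c(\square)=j-1-\lambda(i-1),\qquad h_\nu(\square)=\nu_i-j+\lambda(\nu'_j-i)+1,\qquad h'_\nu=h_\nu+\lambda-1 .
$$

The products of $h_\nu$, $h'_\nu$ and $z+c$ over all boxes are denoted by $H(\nu)$, $H'(\nu)$ and $(z)_\nu$.

## III. Creation and annihilation operators

Fix a real number $s$. Define $\psi_x$, taking states of $\mathcal H_{n+1,\sigma}$ to $\mathcal H_{n,\sigma-s}$, by

$$
(\psi_x\Psi)(x_1,\dots,x_n)=\Psi(x,x_1,\dots,x_n),\qquad x<x_1<\dots<x_n<x+L .
$$

By the boundary conditions, moving $x$ past a particle produces the phase $e^{2\pi is}$. The statistical angle is thus $2\pi s$. Bosons have $s=0$, fermions have $s=1/2$, and the anyons of [3–5] have $s=\pm\lambda/2$.

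Let $|0\rangle\in\mathcal H_{N,0}$ be the ground state, and put

$$\rho=N/L,\qquad v_s=\pi\lambda\rho,\qquad X=\lambda N .$$

As in [4], frequencies are measured from the chemical potential $v_s^2/2$. The advanced and retarded parts are

$$
G_{\rm p}^N=\langle0|\psi_x(t)\psi_0^\dagger(0)|0\rangle,\qquad G_{\rm h}^N=\langle0|\psi_x^\dagger(t)\psi_0(0)|0\rangle .
$$

Each has the form $\int e^{i(kx-\omega t)}d\mathcal A^N(k,\omega)$. The *spectral measure* $\mathcal A^N$ gives every intermediate state its squared normalized matrix element $W_\kappa$. The intermediate states have $n=N+1$, $\sigma\in s+\mathbb Z$ for $G_{\rm p}$, and $n=N-1$, $\sigma\in-s+\mathbb Z$ for $G_{\rm h}$. Set

$$
a=\lambda/2-\sigma,\qquad b=\lambda/2+\sigma,\qquad z_\pm=(n-N)\lambda/2\pm\sigma .
$$

The numbers $z_\pm$ are the outward displacements of the two Fermi points. We have $(z_+,z_-)=(b,a)$ for $G_{\rm p}$ and $(z_+,z_-)=(-a,-b)$ for $G_{\rm h}$.

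Let $\langle\cdot\rangle_n$ be the normalized average with weight $\prod_{i<j}|\xi_i-\xi_j|^{2\lambda}\prod_jd\theta_j/2\pi$. The total mass of this weight is $Z_n=\Gamma(1+n\lambda)/\Gamma(1+\lambda)^n$. For $0<\theta<2\pi$ put

$$f_\sigma(\xi)=|1-\xi|^\lambda e^{i\sigma(\theta-\pi)}=(1-\xi)^b(1-1/\xi)^a .$$

The definitions give

$$
W^{\rm p}_\kappa=\frac{(N+1)Z_N}{LZ_{N+1}}\frac{|J_\kappa(\sigma)|^2}{\langle|P_\kappa|^2\rangle_{N+1}},\qquad
W^{\rm h}_\kappa=\frac{NZ_{N-1}}{LZ_N}\frac{|\langle P_\kappa\prod_jf_\sigma(\xi_j)\rangle_{N-1}|^2}{\langle|P_\kappa|^2\rangle_{N-1}}, \tag{1}
$$

where

$$J_\kappa(\sigma)=\Big\langle P_\kappa(1,\xi_1,\dots,\xi_N)\prod_jf_\sigma(\xi_j)\Big\rangle_N .$$

## IV. Statement of results

### A. Finite systems

For $\kappa=[\nu^+,\nu^-]$ of length $n$, define

$$
T_\kappa(z_+,z_-)=\prod_\pm\frac{(z_\pm)_{\nu^\pm}}{(1-z_\mp+\lambda(n-1))_{\nu^\pm}},
$$

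$$
B_n=\prod_{j=1}^{n-1}\frac{\Gamma(1+\lambda+j\lambda)\Gamma(1+j\lambda)}{\Gamma(1+a+j\lambda)\Gamma(1+b+j\lambda)},\qquad M_n=\frac{\Gamma(1+\lambda)B_n}{\Gamma(1+a)\Gamma(1+b)} .
$$

The retarded matrix element is given by Kadell's integral in its circular form [15]:

$$
\Big\langle P_\kappa\prod_jf_\sigma(\xi_j)\Big\rangle_n=M_nP_\kappa(1^n)T_\kappa(-a,-b). \tag{2}
$$

This is usually stated for partitions. It extends to all $\kappa$ by the shift $(\kappa,\sigma)\mapsto(\kappa-1,\sigma+1)$.

For the advanced matrix element, put $A=(X+1)/2$ and

$$
\Phi_\kappa(u)=\prod_\pm\frac{\Gamma(A\mp u)}{\Gamma(A+z_\pm\mp u)}\prod_{j\ge1}\Big(1-\frac{\lambda(\nu^\pm)'_j}{A+z_\pm+j-1\mp u}\Big), \tag{3}
$$

$$
\mathcal K[\Phi]=\frac1{\Gamma(\lambda)}\int_{-i\infty}^{i\infty}\big(\lambda\Phi(u)+u\Phi'(u)\big)\frac{du}{2\pi i}.
$$

The function $\Phi_\kappa$ is holomorphic for $|\operatorname{Re}u|<A$. By Stirling's formula the integrand of $\mathcal K[\Phi_\kappa]$ is $O(|u|^{-\lambda-1})$.

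**Theorem 1.** *Let $\lambda>0$ and $N\ge1$, and let $\kappa$ have length $N+1$. Then, as an identity of meromorphic functions of $\sigma$,*

$$
J_\kappa(\sigma)=\Gamma(a)\Gamma(b)\frac{\Gamma(X+\lambda)}{\Gamma(X+1)}\,M_N\,P_\kappa(1^{N+1})\,T_\kappa(b,a)\,\mathcal K[\Phi_\kappa]. \tag{4}
$$

### B. The thermodynamic limit

A *configuration* is a triple $\eta=(\alpha,\beta,r)$, where $\alpha$ and $\beta$ are nonincreasing nonnegative sequences and

$$\gamma=r-\sum_i\alpha_i-\lambda^{-1}\sum_j\beta_j\ge0 .$$

Configurations form the Thoma cone. In the product topology the sets $r\le{\rm const}$ are compact. Associate with $\eta$ the measure of total mass $r$

$$
\tau_\eta=\gamma\delta_0+\sum_i1_{[0,\alpha_i]}(y)\,dy+\lambda^{-1}\sum_j1_{[-\beta_j,0]}(y)\,dy .
$$

Symmetric functions are evaluated at $\eta$ by sending the $l$-th power sum to $p_l(\eta)=l\int y^{l-1}d\tau_\eta$.

For real $z$ put

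$$
\Delta(z)=\frac{z^2}{\lambda},\qquad w_z(\nu)=\frac{[(z)_\nu/z]^2}{H(\nu)H'(\nu)} .
$$

For $\nu\ne\emptyset$ this weight is a polynomial in $z$. There is a unique probability measure $\Pi_z$ on the simplex $r=1$, the z-measure, with moments

$$
\int P_\nu\,d\Pi_z=\frac{\lambda H(\nu)w_z(\nu)}{(\Delta(z)+1)_{|\nu|-1}}\qquad(\nu\ne\emptyset); \tag{5}
$$

see Sect. VI B. Let $m_z$ be the image under $(r,\eta)\mapsto r\eta$ of

$$
\frac{r^{\Delta(z)-1}dr}{\lambda\Gamma(1+\Delta(z))}\,\Pi_z(d\eta),\qquad r>0 .
$$

Put $\bar m_z=z^2m_z$ for $z\neq0$, and let $\bar m_0$ be the unit mass at $\eta=0$.

A state of the infinite system is specified by a sector $\sigma$ and two configurations $\eta^\pm$ with $\beta_1^\pm<1/2$. It has particles with velocities $\pm v_s(1+2\alpha_i^\pm)$ and holes with velocities $\pm v_s(1-2\beta_j^\pm)$. Its wave number and frequency are

$$
k=2\pi\rho\sigma+2v_s(r_+-r_-),\qquad \omega=2v_s^2\sum_\pm\big(r_\pm+p_2(\eta^\pm)\big). \tag{6}
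$$

Writing $\tau^\pm=\tau_{\eta^\pm}$, define

$$
U=\sum_\pm(\lambda-1+2z_\mp)\int\frac{d\tau^\pm(y)}{1+y}-2\lambda\iint\frac{d\tau^+(y)\,d\tau^-(y')}{(1+y+y')^2},
$$

$$
\Phi(\zeta)=\prod_\pm(\tfrac12\mp\zeta)^{-z_\pm}\exp\Big(-\lambda\int\frac{d\tau^\pm(y)}{\frac12+y\mp\zeta}\Big).
$$

Finally, let $B(\sigma)=\lim_n(\lambda n)^{-ab/\lambda}B_n$. The limit exists because the $j$-th factor of $B_n$ is $1+ab/(j\lambda)+O(j^{-2})$.

**Theorem 2.** *Let $\lambda>0$ and $s\in\mathbb R$, and let $N\to\infty$ at fixed $\rho$. The spectral measures converge vaguely. The Green's functions converge locally uniformly for $x\in\mathbb R$, $\operatorname{Im}t<0$, and as tempered distributions for real $(x,t)$. The limits are $G_{\rm p}=G^{(1)}_{\rm p}+G^{(2)}_{\rm p}$ and $G_{\rm h}$, where*

$$
G_{\rm p}^{(1)}=\sum_{\substack{\epsilon=\pm1\\ s-\epsilon\lambda/2\in\mathbb Z}}\int_{v_s}^\infty\Big(\frac{v-v_s}{v+v_s}\Big)^{\lambda-1}e^{i\epsilon vx-i(v^2-v_s^2)t/2}\,\frac{dv}{2\pi}, \tag{7}
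$$

$$
G_{\rm p}^{(2)}=\rho\,\Gamma(1+\lambda)^3\sum_{\sigma\in s+\mathbb Z}B(\sigma)^2\iint e^{U}\,\mathcal K[\Phi]^2\,e^{i(kx-\omega t)}\,dm_{z_+}dm_{z_-}, \tag{8}
$$

$$
G_{\rm h}=\rho\,\Gamma(1+\lambda)^3\sum_{\sigma\in-s+\mathbb Z}\frac{B(\sigma)^2}{\Gamma(1-z_+)^2\Gamma(1-z_-)^2}\iint e^{U}e^{i(kx-\omega t)}\,d\bar m_{z_+}d\bar m_{z_-}. \tag{9}
$$

*The double integrals extend over $\beta_1^\pm<1/2$.*

### C. Consequences

Call a configuration *finite* if $\gamma=0$ and only finitely many $\alpha_i,\beta_j$ are nonzero.

**Corollary 1.**

*(i) The spectral measure of $G^{(2)}_{\rm p}$ is absolutely continuous in the $(k,\omega)$ plane. Hence $G_{\rm p}$ has a sharp spectral line exactly when the statistical angle is $\pm\pi\lambda$ modulo $2\pi$.*

*(ii) Suppose $\lambda=p/q$ in lowest terms and $q(s+\lambda/2)\in\mathbb Z$. Then (8) and (9) are finite sums of integrals over finite configurations of bounded size.*

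*(iii) For all other $(\lambda,s)$, pairs of finite configurations form a null set in every term of (8) and (9).*

Write $k=2\pi\rho(\sigma+\beta)$ with $\sigma$ a sector and $0\le\beta<1$. Put $\varepsilon(k)=2v_s^2\beta(1-\beta)/\lambda$.

**Corollary 2.** *Each limiting spectral measure $\mathcal A$ is supported in $\omega\ge\varepsilon(k)$. Fix a sector $\sigma$, and set*

$$\Lambda=\Delta(z_++1)+\Delta(z_-),\qquad e_\pm=(2z_\pm\pm1)/\lambda .$$

*For continuous $f$ with compact support in $(0,1/2)$,*

$$
\lim_{\delta\downarrow0}\delta^{-\Lambda}\int_{\omega\le\varepsilon(k)+\delta}f\Big(\frac{k}{2\pi\rho}-\sigma\Big)d\mathcal A
=C_\sigma\int\frac{f(\beta)\,Q(\beta)^2\,d\beta}{\beta^{1+e_++\Delta(z_++1)}(1-\beta)^{1+e_-+\Delta(z_-)}} .
$$

*Here*

$$
C_\sigma=\frac{\rho\,\Gamma(1+\lambda)^3B(\sigma)^2\lambda^{e_+-2}\,\Gamma(1/\lambda)}{(4v_s^2)^\Lambda\,\Gamma(1+\Lambda)\,\Gamma(1-z_+/\lambda)^2},
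$$

*and for the advanced and retarded parts, respectively,*

$$
Q_{\rm p}=\frac{z_+-(\lambda-1)\beta}{\Gamma(1+z_+)\Gamma(1+z_-)},\qquad Q_{\rm h}=\frac{z_+}{\Gamma(1-z_+)\Gamma(1-z_-)} .
$$

The range $1/2<\beta<1$ follows by the reflection $(k,s)\mapsto(-k,-s)$. Threshold power laws of this kind were predicted by nonlinear Luttinger liquid theory; see [14], and [16] for the exponents of the fermionic CSM.

## V. Calculation of the form factor

### A. Summation over columns

We first prove Theorem 1 for $\kappa_{N+1}=0$, $\lambda>1$ and generic $\sigma$. We use two facts from [17, Ch. VI]. The first is $P_\nu(1^n)=(n\lambda)_\nu/H'(\nu)$. The second is the branching rule

$$
P_\kappa(1,\xi)=\sum_\mu\chi_{\kappa/\mu}P_\mu(\xi).
$$

Here $\mu$ is any partition obtained by deleting the bottom boxes of a set $I$ of columns of $\kappa$. The coefficient $\chi_{\kappa/\mu}$ is the product of $h'_\mu h_\kappa/(h_\mu h'_\kappa)$ over the boxes in the other columns.

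Let $d=\kappa_1$, and introduce the hole positions

$$u_j=A+b+j-1-\lambda\kappa'_j\qquad(1\le j\le d).$$

Let $V(\mathbf u)=\prod_{j<l}(u_l-u_j)$, and let $\mathbf e_I$ be the indicator vector of $I$. We claim that

$$
\chi_{\kappa/\mu}\frac{H'(\kappa)}{H'(\mu)}=\frac{V(\mathbf u+\mathbf e_I)}{V(\mathbf u)}\prod_{j\in I}(A+b+d-1-u_j). \tag{10}
$$

Indeed, a column $j\notin I$ contributes to the left side the product over $i$ of

$$
\frac{h_\kappa(i,j)}{h_\mu(i,j)}=\prod_{\mu_i<l\le\kappa_i}\frac{u_l-u_j+1}{u_l-u_j}.
$$

Altogether $l$ runs over the elements of $I$ greater than $j$. A column $j\in I$ contributes $h'_\kappa(1,j)=A+b+d-1-u_j$, times the product over $i<\kappa'_j$ of

$$
\frac{h'_\kappa(i+1,j)}{h'_\mu(i,j)}=\prod_{\kappa_{i+1}<l\le\mu_i}\frac{u_l-u_j-1}{u_l-u_j}.
$$

Now $l$ runs over the columns outside $I$ that are greater than $j$. This proves (10).

If deleting the boxes of $I$ does not leave a partition, there is $j\in I$ with $j+1\notin I$ and $u_{j+1}=u_j+1$. The right side of (10) then vanishes, so we may sum over all subsets $I$.

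Apply (2) to each $P_\mu$. This gives

$$
J_\kappa=M_N\sum_\mu\frac{\chi_{\kappa/\mu}}{H'(\mu)}\frac{(X)_\mu(-a)_\mu}{(1-a+X)_\mu}.
$$

The bottom box of column $j$ has content $u_j-A+a$. Define

$$
\pi_-(u)=(u+A+a-1)(u-A),\qquad \pi_+(u)=(u+1-A-b-d)(u+A).
$$

By (10), the term $I$ divided by the term $I=\emptyset$ is

$$\frac{V(\mathbf u+\mathbf e_I)}{V(\mathbf u)}\prod_{j\in I}\frac{-\pi_+(u_j)}{\pi_-(u_j)} .$$

Deleting all bottom boxes gives the same diagram as deleting the first row. Therefore

$$
\frac{(X)_\kappa(-a)_\kappa}{\prod_j\pi_-(u_j)}=\frac{(X+\lambda)_\kappa(b)_\kappa}{(X+\lambda)_d(b)_d}.
$$

Multilinearity of the Vandermonde determinant now yields

$$
J_\kappa=\frac{M_NP_\kappa(1^{N+1})T_\kappa(b,a)}{(X+\lambda)_d(b)_d}\;\frac{\det[q_l(u_j)]_{l,j=1}^d}{V(\mathbf u)}, \tag{11}
$$

where

$$q_l(u)=\pi_-(u)u^{l-1}-\pi_+(u)(u+1)^{l-1}.$$

### B. Evaluation of the determinant

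The terms of degree $l+1$ in $q_l$ cancel, and the coefficient of $u^l$ is $\lambda+d-1-l$. The product of these coefficients is $(\lambda-1)_d$.

All the $q_l$ are annihilated by one linear functional. To find it, let

$$
\phi(u)=\frac{\Gamma(A+u)\Gamma(A-u)}{\Gamma(A+a+u)\Gamma(A+b+d-u)} .
$$

Then $\phi(u+1)\pi_-(u+1)=\phi(u)\pi_+(u)$. Hence

$$\phi(u)q_l(u)=F_l(u)-F_l(u+1),\qquad F_l(u)=\phi(u)\pi_-(u)u^{l-1}.$$

In the strip $0\le\operatorname{Re}u\le1$, the function $F_l$ is holomorphic and $O(|u|^{1-\lambda})$ for $l\le d$. Since $\lambda>1$, Cauchy's theorem gives $\int_{-i\infty}^{i\infty}\phi\,q_l\,du=0$.

Consider the determinant of the $d+1$ polynomials $1,q_1,\dots,q_d$ at the points $u,u_1,\dots,u_d$. It equals $(\lambda-1)_dV(\mathbf u)\prod_j(u_j-u)$. Integrate it against $\phi(u)$, and note that $\phi(u)\prod_j(u_j-u)=\Phi_\kappa(u)$. We obtain

$$
\frac{\det[q_l(u_j)]}{V(\mathbf u)}\int\phi\,\frac{du}{2\pi i}=(\lambda-1)_d\int\Phi_\kappa\frac{du}{2\pi i}=\Gamma(\lambda+d-1)\,\mathcal K[\Phi_\kappa].
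$$

The last equality is an integration by parts. Closing the contour to the right and summing the residues at $u=A,A+1,\dots$ by Gauss's formula gives

$$
\int_{-i\infty}^{i\infty}\phi\,\frac{du}{2\pi i}=\frac{\Gamma(X+1)\Gamma(\lambda+d-1)}{\Gamma(a)\Gamma(b+d)\Gamma(X+\lambda+d)} .
$$

Substitution in (11) proves (4) under our assumptions.

### C. Removal of the assumptions

The left side of (4) is analytic in $\sigma\in\mathbb C$ and in $\lambda>0$. The right side is meromorphic, because the integral $\mathcal K$ converges locally uniformly in these parameters. So (4) holds for all $\lambda>0$ and all $\sigma$.

It remains to compare both sides under $(\kappa,\sigma)\mapsto(\kappa-1,\sigma+1)$. The left side acquires the sign $(-1)^N$. In (3), the first column of $\nu^+$, of length $l\ge0$, is replaced by a first column of $\nu^-$ of length $N+1-l$. This changes the sign of $\Phi_\kappa$. Writing $T_\kappa$ row by row gives

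$$
\Gamma(a)\Gamma(b)M_NT_\kappa(b,a)=\frac{(-1)^{\sum\kappa_i}\,C(N,\lambda)}{\sin\pi a\,\sin\pi b\,\prod_{i,\pm}\Gamma\big(1+\frac{X-\lambda}2\pm y_i\big)},
$$

which acquires the sign $(-1)^{N+1}$. Both sides therefore transform alike, and Theorem 1 follows. ∎

## VI. Thermodynamic limit

All labels are now centered, and $\Delta_\pm=\Delta(z_\pm)$. Constants $C$ depend only on $\lambda$ and $\rho$.

### A. Factorization of the weights

The norm and evaluation formulas [17, Ch. VI, §10] state that

$$
D_n(\kappa):=\frac{P_\kappa(1^n)^2}{\langle|P_\kappa|^2\rangle_n}=\prod_{i<j}\frac{\varpi(y_i-y_j)}{\varpi(\lambda(j-i))},\qquad \varpi(y)=\frac{\Gamma(y+\lambda)\Gamma(y+1)}{\Gamma(y)\Gamma(y+1-\lambda)} .
$$

Put $X'=\lambda(n-1)$. For a partition the same quantity is

$$D_n(\nu)=\frac{(X'+\lambda)_\nu(X'+1)_\nu}{H(\nu)H'(\nu)} .$$

In the ratio $D_n(\kappa)/[D_n(\nu^+)D_n(\nu^-)]$, only pairs with one row in each diagram survive. Each such pair telescopes into a product over pairs of boxes of

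$$g(y)=\frac{\varpi(y+2)\varpi(y)}{\varpi(y+1)^2}=1-\frac{2\lambda}{y^2}+O(y^{-3}).$$

Thus $D_nT_\kappa^2=z_+^2z_-^2\,w_{z_+}(\nu^+)w_{z_-}(\nu^-)R_\kappa$, where

$$
R_\kappa=\prod_\pm\prod_{\square\in\nu^\pm}\frac{(X'+\lambda+c)(X'+1+c)}{(X'+1-z_\mp+c)^2}\prod_{\square\in\nu^+,\,\square'\in\nu^-}g\big(X'+c(\square)+c(\square')\big).
$$

Every argument of $g$ here is at least $\lambda$. In that range $0<g\le1$, because

$$\frac{\varpi(y+1)}{\varpi(y)}=\Big(1+\frac\lambda y\Big)\Big(1+\frac\lambda{y+1-\lambda}\Big)$$

is decreasing. Moreover $X'+c\ge\lambda n/2$. Hence, for large $N$ and $|\sigma|\le X/16$,

$$
0<R_\kappa\le\exp\big(C(1+|\sigma|)(|\nu^+|+|\nu^-|)/X\big). \tag{12}
$$

Put $\hat\Phi_\kappa(\zeta)=X^\lambda\Phi_\kappa(X\zeta)$. Equations (1), (2) and (4) give

$$
W_\kappa=(1+o(1))\,\rho\,\Gamma(1+\lambda)^3X^{-\lambda}w_{z_+}(\nu^+)w_{z_-}(\nu^-)R_\kappa\times
\begin{cases}B_N^2\,\mathcal K[\hat\Phi_\kappa]^2&({\rm p}),\\[4pt] \dfrac{B_{N-1}^2\,z_+^2z_-^2}{\Gamma(1-z_+)^2\Gamma(1-z_-)^2}&({\rm h}).\end{cases} \tag{13}
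$$

The $o(1)$ is independent of the state. In the retarded case $z^2w_z(\emptyset)$ means $1$, also at $z=0$. In the advanced case, the states with $z_+=0$, $\nu^+=\emptyset$ and their mirror images are left for Sect. VI D. Since $\Delta_++\Delta_-=\lambda-2ab/\lambda$, in a fixed sector we have

$$X^{-\lambda}B_N^2=(B(\sigma)^2+o(1))\,X^{-\Delta_+-\Delta_-},$$

and likewise for $B_{N-1}$.

The wave number and frequency of a state are

$$k=\frac{2v_s}{X}\big(n\sigma+|\nu^+|-|\nu^-|\big),\qquad \omega=\frac{2v_s^2}{X^2}\mathcal E+O(1/N),$$

with an error independent of the state. Here

$$
\begin{aligned}
\mathcal E&=\sum_i(\kappa_i+\sigma)^2+\lambda\sum_{i<j}(\kappa_i-\kappa_j)\\
&=n\sigma^2+2\sigma(|\nu^+|-|\nu^-|)+\sum_\pm\sum_{\square\in\nu^\pm}\big(X'+1+2c(\square)\big).
\end{aligned} \tag{14}
$$

At least $n/2$ entries satisfy $|\kappa_i+\sigma|\ge|\sigma|$. A column of length $l$ contributes $l(n-l)\ge ln/2$ to $\sum_{i<j}(\kappa_i-\kappa_j)$. Consequently, for $M\ge1$,

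$$
\omega\le M\quad\Longrightarrow\quad\sigma^2+|\nu^+|+|\nu^-|\le CMX. \tag{15}
$$

In particular, a bounded set in the $(k,\omega)$ plane meets boundedly many sectors.

### B. The z-measures

Let $\eta(\nu)$ have coordinates $\alpha_i=(\nu_i-i+\frac12)_+$, $\beta_j=\lambda(\nu'_j-j+\frac12)_+$ and $r=|\nu|$. We use the following published facts.

For $l\ge1$,

$$
\sum_{|\nu|=l}w_z(\nu)=\frac{(\Delta(z)+1)_{l-1}}{\lambda\,l!}\sim\frac{l^{\Delta(z)-1}}{\lambda\Gamma(1+\Delta(z))}, \tag{16}
$$

and the normalized weights form a coherent system [10, Props. 1.1 and 1.5]. These are rational identities in $z$, so they hold for every real $z$. Under any coherent system, the law of $\eta(\nu)/l$ converges weakly to a measure $\Pi$ on the simplex, and the probability of $\nu$ equals $(l!/H(\nu))\int P_\nu\,d\Pi$; see [11] and [10, Thms. 1.6 and 1.8]. This gives the measure $\Pi_z$ of (5).

Summing over $l$ as a Riemann sum, we get

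$$
X^{-\Delta(z)}\sum_\nu w_z(\nu)\,\delta_{\eta(\nu)/X}\longrightarrow m_z . \tag{17}
$$

The convergence is vague on the whole cone if $z\ne0$, since the mass of $r\le\epsilon$ is then asymptotically $O(\epsilon^{\Delta(z)})$. If $z=0$, we omit $\nu=\emptyset$ and the convergence is vague on $r>0$.

If $\eta(\nu)/X\to\eta$, then

$$
X^{-1}\sum_{\square\in\nu}\delta_{c(\square)/X}\longrightarrow\tau_\eta \tag{18}
$$

weakly, with supports within $o(1)$ of $[-\beta_1,\alpha_1]$. Indeed, the first $l$ rows and columns give the corresponding terms of $\tau_\eta$. All remaining boxes have $|c|/X\le\max(\alpha_{l+1},\beta_{l+1})+o(1)$.

### C. Convergence in one sector

Fix $\sigma$ and a continuous test function of $(k,\omega)$ with compact support. By (15), only bounded $|\nu^\pm|/X$ occur.

Suppose that $\eta(\nu^\pm)/X\to\eta^\pm$ with $\beta_1^\pm<1/2$. By (14) and (18), the pair $(k,\omega)$ tends to (6). Taking logarithms shows that $R_\kappa\to e^U$. The column product in (3) can be written as

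$$\prod_{\square\in\nu^\pm}\Big(1-\frac{\lambda}{A+z_\pm+c(\square)\mp u}\Big).$$

Hence $\hat\Phi_\kappa\to\Phi$ locally uniformly near the imaginary axis. The bound (A1) of Appendix A then gives $\mathcal K[\hat\Phi_\kappa]\to\mathcal K[\Phi]$ by dominated convergence.

By (13), the sum over the sector is an integral against the product of two measures (17), each multiplied by $z_\pm^2$ in the retarded case. We set the integrand equal to zero when $\nu^\pm$ do not form a centered label. It is uniformly bounded, by (12) and (A1). It converges along every sequence tending to a point with $\beta_1^\pm\ne1/2$, with limit zero if either $\beta_1^\pm$ exceeds $1/2$. The exceptional set is null, because the radial variable has a density. The extended continuous mapping theorem now gives the term $\sigma$ of (9), and that of (8) when $z_+z_-\ne0$.

In the advanced case with $z_+=0$, the same argument applies after a continuous cutoff that removes $|\nu^+|\le\epsilon X$. By (16) and (A2), the states with $0<|\nu^+|\le\epsilon X$ have total weight at most a constant times

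$$\sum_{l\le\epsilon X}l^{-1}(l/X)^2=O(\epsilon^2).$$

The cutoff may therefore be removed. The case $z_-=0$ is symmetric.

### D. The boundary term

It remains to treat $b=0$, $a=\lambda$ and $\kappa=[\emptyset,\nu]$. Then

$$J_\kappa=\Big\langle P_\nu(1,1/\xi_1,\dots,1/\xi_N)\prod_j(1-1/\xi_j)^\lambda\Big\rangle_N .$$

By rotation invariance, only the term of degree zero in the $1/\xi_j$ survives. Thus $J_\kappa=P_\nu(1,0,\dots,0)$. This equals $1$ if $\nu=(l)$ with $l\ge0$, and vanishes otherwise. From (1) and the formula for $D_n$,

$$
W^{\rm p}=\frac1L\,\frac{\Gamma(l+\lambda)\,\Gamma(X+l+1)}{\Gamma(l+1)\,\Gamma(X+l+\lambda)}\le\frac CL\Big(\frac{l+1}{X+l}\Big)^{\lambda-1}.
$$

Put $v=v_s(1+2l/X)$, which has spacing $2\pi/L$. The sum over $l$ is a Riemann sum with an integrable majorant, and it gives the term $\epsilon=-1$ of (7). The sector $a=0$ gives the term $\epsilon=+1$.

This proves vague convergence of the spectral measures. Appendix B deduces the stated convergence of the Green's functions and completes the proof of Theorem 2. ∎

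## VII. Excitation content and thresholds

### A. Proof of Corollary 1

(i) Fix the shapes $\eta^\pm/r_\pm$. Since $p_2(\eta)\ge-\beta_1r>-r/2$, both derivatives $\partial\omega/\partial r_\pm$ in (6) are positive. Hence $(r_+,r_-)\mapsto(k,\omega)$ has nonzero Jacobian. The radii have densities, so the image measure is absolutely continuous. Integrating over shapes and summing over sectors preserves this property.

(ii) Call $z$ *degenerate* if $z+c(i,j)=0$ for some box $(i,j)\ne(1,1)$. Then $w_z(\nu)=0$ whenever $\nu$ contains that box. Passing to the limit, $\Pi_z$ is carried by finite configurations with at most $i-1$ particles and $j-1$ holes.

Under the hypothesis of (ii), all $z_\pm$ lie in $q^{-1}\mathbb Z$ and are degenerate. Also $a+j\lambda$ is an integer for some $1\le j\le q$. Thus $B(\sigma)=0$ when $a\le-p-1$, and likewise when $b\le-p-1$. Only finitely many sectors remain.

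(iii) We show that for nondegenerate $z$ the finite configurations are $\Pi_z$-null. Write the Pieri rule as $p_1P_\nu=\sum\varkappa(\nu,\square)P_{\nu\cup\square}$. By (5), the normalized weights (16) are the marginals of the growth process that adds an admissible box with probability

$$
\varkappa(\nu,\square)\,\frac{H'(\nu)}{H'(\nu\cup\square)}\,\frac{(z+c(\square))^2}{\Delta(z)+|\nu|}.
$$

For a fixed box, the first two factors involve boundedly many ratios of neighbouring hook lengths (see the formula for $\varkappa$ in [10, §1]). They are therefore bounded below. The probability is at least a positive constant divided by $|\nu|$. As the harmonic series diverges, induction on the box shows that every box is almost surely added.

On the simplex, the numbers $l!P_\nu(\eta)/H(\nu)$ with $|\nu|=l$ are nonnegative and sum to one. If $\eta$ is finite, with fewer than $i$ particles and fewer than $j$ holes, they vanish whenever $(i,j)\in\nu$ [11]. The $\Pi_z$-measure of such $\eta$ is thus at most the probability that $(i,j)$ is absent at time $l$. This probability tends to zero.

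It remains to find a nondegenerate side in each sector. If $\lambda=p/q$ and the hypothesis of (ii) fails, neither $z_\pm$ lies in $q^{-1}\mathbb Z$. Both are then nonzero and nondegenerate. If $\lambda$ is irrational, suppose both $z_\pm$ have the form $\lambda i-j$ with integers $i,j\ge0$. Their sum cannot be $-\lambda$, which settles (9). Their sum is $\lambda$ only if one of them is $0$, and $0$ is nondegenerate. This settles (8). ∎

### B. Proof of Corollary 2

Put $Y_\pm=\lambda r_\pm$ and $Y=Y_++Y_-$. With sums over both configurations, (6) reads

$$
\frac k{2\pi\rho}=\sigma+Y_+-Y_-,\qquad \frac{\lambda\omega}{2v_s^2}=Y+\lambda\sum\alpha_i^2-\sum\beta_j^2 .
$$

These formulas also cover the states in (7). Allow $\beta_1^\pm\le1/2$. If $Y>1/2$, the second expression exceeds $1/4$. If $Y\le1/2$, it is at least

$$Y(1-Y)\ge|Y_+-Y_-|\,(1-|Y_+-Y_-|).$$

Hence $\omega\ge\varepsilon(k)$, with equality only for the empty state or a single hole. By compactness, for small $\delta$ only sector $\sigma$ contributes, and only near $\eta^-=0$ and a single hole $\beta$ in $\eta^+$.

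We separate that hole. Let $\nu$ consist of a first column of length $l$ and a remainder $\tilde\nu$. Telescoping the hooks of the first column gives

$$
w_z(\nu)=w_z(1^l)\,(z+1)^2w_{z+1}(\tilde\nu)\prod_{\square\in\tilde\nu}\frac{\lambda l+c}{\lambda l+c+1}\cdot\frac{\lambda(l-1)+c+1}{\lambda(l-1)+c+2},
$$

$$
w_z(1^l)=\frac{\Gamma(1/\lambda)}{\lambda^2\,\Gamma(1-z/\lambda)^2}\;l^{-1-(2z+1)/\lambda}\,(1+o(1)).
$$

Apply (17) to both sides. On the open set where $\eta^+$ consists of a hole $\beta$ and a remainder $\tilde\eta$ with $\lambda\tilde r<\beta$, we obtain

$$
dm_{z_+}=\frac{\lambda^{e_+-2}\,\Gamma(1/\lambda)}{\Gamma(1-z_+/\lambda)^2}\exp\Big(-2\int\frac{d\tau_{\tilde\eta}(y)}{\beta+y}\Big)\frac{d\beta}{\beta^{1+e_+}}\,d\bar m_{z_++1}(\tilde\eta). \tag{19}
$$

As $\tilde\eta,\eta^-\to0$, the exponential in (19) tends to $1$ and $e^U\to(1-\beta)^{-1-e_-}$. Also

$$\Phi\to(\tfrac12-\beta-\zeta)(\tfrac12-\zeta)^{-z_+-1}(\tfrac12+\zeta)^{-z_-}.$$

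Cauchy's beta integral, continued analytically in $\lambda$, gives

$$\mathcal K[\Phi]\to\frac{z_+-(\lambda-1)\beta}{\Gamma(1+z_+)\Gamma(z_-)} .$$

Finally,

$$
\omega-\varepsilon(k)=4v_s^2\big(\beta\tilde r+(1-\beta)r_-\big)+O\big((\tilde r+r_-)^2\big).
$$

These statements are uniform for $\beta$ in compact subsets of $(0,1/2)$. By Dirichlet's integral, the set $c_1\tilde r+c_2r_-\le\delta$ has $\bar m_{z_++1}\otimes\bar m_{z_-}$-measure

$$\frac{\delta^\Lambda}{\Gamma(1+\Lambda)\,c_1^{\Delta(z_++1)}c_2^{\Delta(z_-)}} .$$

Multiplying the factors and using $\bar m_z=z^2m_z$ proves the formula, apart from two cases. If $z_-=0$ in (8), then $z_+=\lambda$ and $\eta^+$ has no holes. If $z_+=0$ in (9), then $\eta^+=0$. In both cases the two sides of the formula vanish. ∎

### C. The anyons at rational coupling

Take $\lambda=p/q$ and $s=-\lambda/2$. In the sector $z_+=j$, with $0\le j\le p$, the configuration $\eta^+$ has at most $q$ particles and $p-j$ holes. The configuration $\eta^-$ has at most one particle and $j$ holes. The powers of $\frac12\mp\zeta$ in $\Phi$ cancel, and with $v=2v_s\zeta$,

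$$
\Phi\propto\prod_{l=1}^p(v-\bar v_l)\prod_{i=1}^{q+1}(v-v_i)^{-\lambda}.
$$

Thus $\mathcal K[\Phi]$ becomes the contour integral of SLP and Bergère. For integer $\lambda>1$ it is one residue, namely the derivative conjectured by ZH.

For integer $\lambda$, both signs occur in (7), and they add up to the cosine term of ZH with the same normalization. For non-integer $\lambda$, the one-particle term is also written with a cosine in [4,5]. Section VI D shows that a fixed sign of the statistical angle then gives only one direction of motion.

## VIII. Conclusion

The form factor of the creation operator is a single contour integral already at finite $N$, whatever the coupling and statistics. Together with the convergence of z-measures, this determines both single-particle Green's functions in the thermodynamic limit. Finite fractionalization occurs precisely for the arithmetic family of Corollary 1(ii), which contains the anyonic cases treated before.

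Outside that family the integrals are infinite-dimensional, and $\Pi_z$ is given by the moments (5) rather than by a density. We have not proved pointwise convergence at real times, or a threshold law without averaging over momentum.

## Appendix A: Bounds on the contour integral

Let $N$ be large, $|\sigma|\le X/16$, and $S=(1+\sigma^2+|\nu^+|+|\nu^-|)/X$. Consider the region $|\operatorname{Re}\zeta|\le(1+|\operatorname{Im}\zeta|)/4$, and put

$$\Phi_0=(\tfrac12-\zeta)^{-z_+}(\tfrac12+\zeta)^{-z_-}.$$

At $u=X\zeta$, every denominator in the column products of (3) has modulus at least $X(1+|\zeta|)/C$. Integrating Stirling's expansion of $\Gamma'/\Gamma$ gives

$$
\log\frac{\Gamma(A\mp X\zeta)}{\Gamma(A+z_\pm\mp X\zeta)}=-z_\pm\log\big(X(\tfrac12\mp\zeta)\big)+O\Big(\frac{1+\sigma^2}{X(1+|\zeta|)}\Big).
$$

Therefore $\hat\Phi_\kappa=\Phi_0(1+E)$, where $E$ is holomorphic and $|E|\le e^{CS}/(1+|\zeta|)$ in the region. On the imaginary axis, Cauchy's estimate gives the same bound for $\zeta E'$, up to a constant. On that axis we also have

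$$|\Phi_0|=|\tfrac12+\zeta|^{-\lambda},\qquad \lambda+\frac{\zeta\Phi_0'}{\Phi_0}=\frac{z_+}{1-2\zeta}+\frac{z_-}{1+2\zeta}.$$

Hence

$$
|\lambda\hat\Phi_\kappa+\zeta\hat\Phi'_\kappa|\le C(1+|\sigma|)\,e^{CS}(1+|\zeta|)^{-\lambda-1}. \tag{A1}
$$

The limits $\Phi$ inherit this bound, so $\mathcal K[\Phi]$ is continuous in $\eta^\pm$.

Now let $z_+=0$. The function $\Phi_{[\emptyset,\nu^-]}$ is holomorphic for $\operatorname{Re}u\ge0$, and the integrand of $\mathcal K$ is $O(|u|^{-\lambda-1})$ there. Closing the contour gives $\mathcal K[\Phi_{[\emptyset,\nu^-]}]=0$. The column product for $\nu^+$ differs from $1$ by at most $Ce^{CS}|\nu^+|/(X(1+|\zeta|))$. Applying the preceding estimate to $\hat\Phi_\kappa-\hat\Phi_{[\emptyset,\nu^-]}$ gives

$$
|\mathcal K[\hat\Phi_\kappa]|\le Ce^{CS}\,|\nu^+|/X\qquad(z_+=0). \tag{A2}
$$

## Appendix B: Tails of the spectral measures

**A sum rule.** The measure $\mathcal A^N_{\rm h}$ has total mass $\rho$. For $\mathcal A^N_{\rm p}$, take $K\ge1$ and $\varphi=K\,1_{[0,1/K]}$. The wavefunction of $\int\varphi(x)\psi_x^\dagger dx\,|0\rangle$ is a sum with one term for each particle in $[0,1/K]$. By the Cauchy-Schwarz inequality, its squared norm is at most $\|\varphi\|^2(1+\rho/K)$. The Fourier transform of $\varphi$ has modulus at least $1/2$ on $[-K,K]$. Therefore

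$$
\mathcal A^N_{\rm p}(|k|\le K)\le4(K+\rho). \tag{B1}
$$

Together with vague convergence, these bounds give convergence as tempered distributions.

**Distant sectors.** We claim that there is $C_0$ such that, for large $N$, $M\ge1$ and $|\sigma|\ge C_0M$, the states of sector $\sigma$ with $\omega\le M$ have total weight at most $e^{-\sigma^2}$.

If such states exist, (15) gives $|\sigma|\le CX/C_0$. For large $C_0$, the bounds (12) and (A1) then apply. They show that $R_\kappa$ and $\mathcal K^2$ are at most $e^{CM|\sigma|}$.

For $y\ge1$, consider

$$
\frac{\Gamma(y)^2}{\Gamma(y+\sigma)\Gamma(y-\sigma)}=\prod_{l\ge0}\Big(1-\frac{\sigma^2}{(y+l)^2}\Big).
$$

This has modulus at most $1$, being a normalized Fourier transform of $\cos^{2y-2}\theta$ on $(-\pi/2,\pi/2)$. For $y>|\sigma|$ it is at most $e^{-\sigma^2/y}$. Taking $y=1+\lambda/2$ bounds the gamma factors in the retarded case of (13). Taking $y=1+\lambda/2+j\lambda$ and multiplying over $j$ gives

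$$X^{-\lambda}B_N^2\le(C|\sigma|/X)^{\Delta_++\Delta_-},\qquad \Delta_++\Delta_-=\frac\lambda2+\frac{2\sigma^2}\lambda ,$$

and the same bound holds for $B_{N-1}$. By (16), with $\Delta=\Delta(z)$,

$$\sum_{|\nu|\le l}z^2w_z(\nu)=\frac{(\Delta+1)_l}{l!}\le\Big(\frac{e(l+\Delta)}{\Delta}\Big)^{\Delta}.$$

In our range $|z_\pm|\ge1$, and (15) bounds the last expression by $(CMX/\sigma^2)^{\Delta_\pm}$. By (13), the weight in question is at most

$$e^{CM|\sigma|}\,(CM/|\sigma|)^{\lambda/2+2\sigma^2/\lambda}.$$

This proves the claim for large $C_0$.

**Conclusion of the proof.** States with $\omega\le M$ and $|\sigma|<C_0M$ have $|k|\le CM$. By (B1) and the claim, $\mathcal A^N(\omega\le M)\le CM$. The claim also shows that the restrictions of $\mathcal A^N$ to $\omega\le M$ are tight. Since $\omega\ge-C/N$, the measures $e^{-\epsilon\omega}\mathcal A^N$ are bounded and tight for every $\epsilon>0$. They therefore converge weakly, and the Green's functions converge locally uniformly for $\operatorname{Im}t<0$.

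## References

[1] B. Sutherland, Phys. Rev. A **4**, 2019 (1971); **5**, 1372 (1972).

[2] F. D. M. Haldane and M. R. Zirnbauer, Phys. Rev. Lett. **71**, 4055 (1993).

[3] Z. N. C. Ha, Phys. Rev. Lett. **73**, 1574 (1994); Nucl. Phys. B **435**, 604 (1995).

[4] M. R. Zirnbauer and F. D. M. Haldane, arXiv:cond-mat/9504108.

[5] D. Serban, F. Lesage and V. Pasquier, arXiv:hep-th/9508115.

[6] M. C. Bergère, arXiv:cond-mat/9705106.

[7] Y. Qu and B. Valkó, arXiv:2509.15446; T. Assiotis and J. Najnudel, arXiv:2602.08739; R. Chhaibi, P.-L. Méliot, J. Najnudel and A. Nikeghbali, arXiv:2611.02205.

[8] Y. Kajihara, Adv. Math. **187**, 53 (2004); H. Rosengren, Constr. Approx. **20**, 525 (2004).

[9] S. V. Kerov, Funct. Anal. Appl. **34**, 41 (2000).

[10] A. Borodin and G. Olshanski, Eur. J. Combin. **26**, 795 (2005). Numbering follows arXiv:math-ph/0210048.

[11] S. Kerov, A. Okounkov and G. Olshanski, Int. Math. Res. Not. **1998**, no. 4, 173.

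[12] G. Olshanski, Funct. Anal. Appl. **37**, 281 (2003).

[13] N. Kitanine, K. K. Kozlowski, J. M. Maillet, N. A. Slavnov and V. Terras, arXiv:1206.2630.

[14] A. Shashi, L. I. Glazman, J.-S. Caux and A. Imambekov, arXiv:1103.4176.

[15] K. W. J. Kadell, Adv. Math. **130**, 33 (1997); P. J. Forrester, *Log-Gases and Random Matrices* (Princeton, 2010), Ch. 12.

[16] M. Khodas, M. Pustilnik, A. Kamenev and L. I. Glazman, Phys. Rev. B **76**, 155402 (2007).

[17] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995).
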